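# On the admissibility of the best affine equivariant estimator of a quantile based on a doubly type-II censored sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating $\mu+\eta\sigma$ under quadratic loss from the order statistics of ranks $a,\dots,b$, $a<b$, in a sample of size $n$ from a location-scale family. For the exponential distribution we prove that the best affine equivariant estimator (BAEE) is admissible if and only if

$$\kappa\le \eta\le \frac{b+1}{a}\,\kappa,\qquad \kappa=\sum_{j=1}^{a}\frac1{n-j+1}.$$

Improved estimators are constructed for every other $\eta$. We then show that such an interval singles out the exponential distribution among smooth positive lifetime densities with power behaviour at the origin and exponentially bounded tails. For any other density in this class, if at least three failures are observed, the BAEE is inadmissible for all but countably many $\eta$. Both results follow from an admissibility criterion for location-scale models with finite moments, which is necessary and sufficient for every $\eta$ with at most one exception. We apply the results to two exponential populations with ordered scale or location parameters, and to special sampling schemes.

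**Keywords:** Doubly type-II censored sample, Best affine equivariant estimator, Admissibility, Quantile, Order restriction, Characterization of the exponential distribution.

## 1. Introduction

A life test often misses the earliest failures and is stopped before the last ones occur. Out of $n$ lifetimes, one then records the doubly type-II censored sample $X_a\le\dots\le X_b$. In a model with guarantee time $\mu$ and scale $\sigma$, the guarantee time, the mean life and every quantile have the form $\theta=\mu+\eta\sigma$. The standard estimator of $\theta$ is the BAEE, and the basic decision theoretic question is whether it can be improved.

For doubly censored exponential samples, many improvements are known. Elfessi [3] applied the method of Stein [14] to the location parameter and to linear functions of location and scale. Tripathi et al. [15] treated linear functions under strictly convex losses. Madi [5] and Patra et al. [6] studied the scale parameter and functions of it. Bajpai and Patra [1] considered two populations with ordered scale parameters. These papers give sufficient conditions for inadmissibility. To our knowledge, the range of $\eta$ in which no improvement exists has not been determined for any $a\ge2$.

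The answer is known for a complete sample. Rukhin and Strawderman [10] showed that the BAEE of an exponential quantile is inadmissible when $\eta<1/n$ or $\eta>1+1/n$; see [7] for general losses. Rukhin [9] proved that it is admissible between these values, and his theorem is the closest to ours. In contrast, the BAEE of every noncentral normal quantile is inadmissible [17, 8].

In this paper we find the exact range for every doubly type-II censoring scheme with $a<b$. We also show that, when $b-a\ge2$, the exponential distribution is the only member of a broad class of lifetime models for which the range contains an interval. The loss throughout is $(\delta-\theta)^2/\sigma^2$. Admissibility refers to the class of all estimators, and by convexity it suffices to consider nonrandomized ones.

We first set up a general model. The observed vector is $\mathbf x=\mu\mathbf 1+\sigma\mathbf e$, where $\mu\in\mathbb R$, $\sigma>0$, and $\mathbf e$ has a known Lebesgue density in dimension at least two. Let $X$ be the first coordinate of $\mathbf x$, and let $V>0$ be a translation invariant, scale equivariant statistic. Put

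$$A=(\mathbf x-X\mathbf 1)/V,\qquad W=(X-\mu)/\sigma,\qquad T=V/\sigma .$$

The law of $(W,T,A)$ is free of the parameters. Define

$$\beta(A)=\frac{E(T\mid A)}{E(T^2\mid A)},\qquad \beta_0(A)=\frac{E(WT\mid A)}{E(T^2\mid A)} .$$

We assume:

**(M)** $W$, $T$, $\log T$, $\beta(A)$ and $\beta_0(A)$ have finite moments of all orders.

Affine equivariant estimators have the form $X+\phi(A)V$. Minimizing the conditional risk given $A$ gives the following standard result.

**Lemma 1.1.** *The BAEE of $\theta$ is $\delta_0=X+c(A)V$, where $c=\eta\beta-\beta_0$. Its standardized error $D=W+c(A)T-\eta$ satisfies $E(DT\mid A)=0$.*

**Example 1.1.** Consider a doubly censored sample from the density $\sigma^{-1}e^{-(x-\mu)/\sigma}$, $x>\mu$. Put $m=b-a\ge1$, $\gamma_j=n-j+1$, $X=X_a$ and

$$V=\sum_{i=a+1}^b(X_i-X_a)+(n-b)(X_b-X_a).$$

Then $W$, $T$ and $A$ are independent and $T\sim Gamma(m,1)$. Also $W=\sum_{j=1}^aE_j/\gamma_j$ for independent standard exponential variables $E_j$. Thus $EW=\kappa$, and

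$$\delta_0=X_a+cV,\qquad c=\frac{\eta-\kappa}{m+1},\qquad D=W-\kappa+c(T-m-1). \tag{1.1}$$

The next lemma is a form of Stein's argument [13] for the admissibility of Pitman's estimator.

**Lemma 1.2.** *Let $D$, $S>0$ and $U$ be random variables and $\Omega$ a random element. Suppose that $ES^2<\infty$, $E[D^2(1+U^2)]<\infty$ and $E(DS\mid\Omega)=0$. If a measurable function $\phi$ satisfies*

$$E\{D+S\phi(s+U,\Omega)\}^2\le ED^2\quad\text{for all } s\in\mathbb R,$$

*then $P\{\phi(s+U,\Omega)=0\}=1$ for almost every $s$.*

**Proof:** Put $Y_s=S\phi(s+U,\Omega)$. The hypothesis gives $EY_s^2\le4ED^2$ and $EY_s^2\le-2E(DY_s)$. For $w(s)=(1+s^2/N^2)^{-1}$, direct integration shows that

$$\int\frac{\{w(s+u)-w(s)\}^2}{w(s)}\,ds=\frac{\pi u^2}{2N}. \tag{1.2}$$

Let $J_N=\int w(s)EY_s^2\,ds$, which is finite. The integral $E\int w(s+U)DY_s\,ds$ converges absolutely, by (1.2) and the Cauchy–Schwarz inequality. It equals $\int w(u)E[DS\phi(u,\Omega)]\,du=0$. Therefore

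$$J_N\le2E\int\{w(s+U)-w(s)\}DY_s\,ds\le2J_N^{1/2}\Big\{\frac{\pi E(D^2U^2)}{2N}\Big\}^{1/2}.$$

Letting $N\to\infty$ gives $\int EY_s^2\,ds=0$. ∎

Section 2 gives the general criterion. Section 3 solves the exponential problem, and Section 4 treats other lifetime distributions. Order restrictions are studied in Section 5 and special sampling schemes in Section 6. Section 7 contains a numerical illustration. The letter $C$ denotes a finite constant that may change from line to line.

## 2. A criterion for admissibility of the BAEE

Let $\lambda$ be a probability measure on $\mathbb R$. Take $\rho\sim\lambda$ independent of $(W,T,A)$, and put $Z=(\rho+W)/T$. We call $\lambda$ a *balancing law* if

$$E(DT\mid Z,A)=0. \tag{2.1}$$

This says that $\delta_0$ is the best scale equivariant estimator when $\mu/\sigma$ is drawn from $\lambda$.

We call $\eta$ *regular* if $E(DT\log T\mid A)$ is not almost surely zero. This conditional expectation is affine in $\eta$, with slope

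$$E[(\beta T-1)T\log T\mid A]=E[(\beta T-1)T\log(\beta T)\mid A]>0 .$$

Hence at most one $\eta$ is not regular.

**Theorem 2.1.** *Assume (M).*

*(i) If a balancing law exists, then $\delta_0$ is admissible.*

*(ii) Let $\eta$ be regular, and let $\Lambda\subset\mathbb R$ be a nonempty closed set that carries no balancing law. Then some estimator $\delta_0-V\psi(X/V,A)$ has strictly smaller risk than $\delta_0$ whenever $\mu/\sigma\in\Lambda$.*

*In particular, for regular $\eta$, the BAEE is admissible if and only if a balancing law exists.*

The use of a prior other than Haar measure in (i) follows Rukhin [9]. The proof of (ii) combines a linearization of the risk, as in Brown [2], with a separation argument in the spirit of Stein [12].

**Proof:** (i) Suppose that the risk of $\delta$ is nowhere larger than that of $\delta_0$. Fix $\mu_0\in\mathbb R$ and write

$$\delta-\delta_0=V\phi\big(\log V,(X-\mu_0)/V,A\big).$$

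Put $\mu=\mu_0+\sigma\rho$ and average the risk inequality over $\rho\sim\lambda$. Lemma 1.2 applies with $S=T$, $U=\log T$, $\Omega=(Z,A)$ and $s=\log\sigma$. It gives

$$\int P_{\mu_0+\sigma\rho,\,\sigma}(\delta\ne\delta_0)\,\lambda(d\rho)=0\quad\text{for almost every }\sigma. \tag{2.2}$$

The function $P_{\mu,\sigma}(\delta\neq\delta_0)$ is continuous, because $\mathbf e$ has a density. It therefore vanishes at $(\mu_0+\sigma\rho_0,\sigma)$ for every $\sigma$ and every $\rho_0$ in the support of $\lambda$. Since $\mu_0$ is arbitrary, it vanishes everywhere.

(ii) Now let $\rho=\mu/\sigma$ be a fixed number and $Z=(\rho+W)/T$. For bounded measurable $\psi$, put

$$K_\psi(\rho)=E[DT\psi(Z,A)],\qquad Q_\psi(\rho)=E[T^2\psi^2(Z,A)].$$

The risk of $\delta_0$ minus that of $\delta_0-\tau V\psi(X/V,A)$ is $2\tau K_\psi-\tau^2Q_\psi$. The function $K_\psi$ is continuous, by continuity of translation in $L^1$.

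Let $B=1+T+|W|$ and $L=\log\{(1+|\rho|)/(1+|Z|)\}$. For $0<\epsilon\le1$,

$$\frac TB\le e^L\le B,\qquad \frac{|e^{\epsilon L}-1|}{\epsilon}\le B(\log B+|\log T|). \tag{2.3}$$

Consequently, a bound $|\psi|\le C(1+|z|)^{-\epsilon}$ implies $|K_\psi|\le C(1+|\rho|)^{-\epsilon}$ and $Q_\psi\le C(1+|\rho|)^{-2\epsilon}$. It is therefore enough to find $\epsilon$ and $\psi$ such that

$$|\psi|\le C(1+|z|)^{-\epsilon},\qquad \inf_{\rho\in\Lambda}(1+|\rho|)^\epsilon K_\psi(\rho)>0. \tag{2.4}$$

Every sufficiently small $\tau>0$ then gives a strict improvement on $\Lambda$.

*Large values of $|\rho|$.* Let $\zeta(A)$ be the sign of $E(DT\log T\mid A)$, so that $d=E[\zeta(A)DT\log T]>0$. Put $\psi_\epsilon=\zeta(A)(1+|z|)^{-\epsilon}/\epsilon$. Since $E(DT\mid A)=0$,

$$(1+|\rho|)^\epsilon K_{\psi_\epsilon}(\rho)=E\Big[\zeta(A)DT\,\frac{e^{\epsilon L}-1}{\epsilon}\Big].$$

As $|\rho|\to\infty$ we have $L\to\log T$. By (2.3) and dominated convergence, the right side is bounded, and it tends to $d$ as $\epsilon\to0$ and $|\rho|\to\infty$ jointly. Hence there are $R_0$ and $M_0>0$ such that, for all small $\epsilon$,

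$$(1+|\rho|)^\epsilon K_{\psi_\epsilon}(\rho)\ge\begin{cases}d/2,&|\rho|>R_0,\\-M_0,&|\rho|\le R_0.\end{cases} \tag{2.5}$$

*Bounded values of $|\rho|$.* Let $v\ge0$ be continuous, compactly supported, and equal to $M_0+d$ on $[-R_0,R_0]$. In $C_0(\Lambda)$, consider the convex cone of functions $K_\psi-g$, where $g\ge0$ and $\psi$ is bounded and vanishes for large $|z|$.

Suppose that $v$ is not in the closure of this cone. The Hahn–Banach and Riesz theorems give a finite signed measure $\lambda$ on $\Lambda$ such that

$$\int v\,d\lambda>0\ge\int(K_\psi-g)\,d\lambda$$

for all such $\psi$ and $g$. Thus $\lambda$ is nonnegative and nonzero, and it annihilates each of these $K_\psi$. By dominated convergence it annihilates $K_\psi$ for every bounded $\psi$. After normalization it is a balancing law on $\Lambda$, contrary to the hypothesis.

So there is a bounded $\psi^*$, vanishing for large $|z|$, with $K_{\psi^*}\ge v-d/8$ on $\Lambda$. In particular, $K_{\psi^*}\ge M_0+d/2$ on $\Lambda\cap[-R_0,R_0]$. For small $\epsilon$, we also have throughout $\Lambda$

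$$-K_{\psi^*}(\rho)\le\min\Big\{\frac d8,\frac C{1+|\rho|}\Big\}\le\Big(\frac d8\Big)^{1-\epsilon}\Big(\frac{C}{1+|\rho|}\Big)^\epsilon\le\frac d4(1+|\rho|)^{-\epsilon}. \tag{2.6}$$

Together with (2.5), these bounds show that $\psi^*+\psi_\epsilon$ satisfies (2.4). ∎

In lifetime models a balancing law must be carried by a half-line.

**Lemma 2.2.** *Suppose that the conditional density of $(W,T)$ given $A$ is positive exactly on $(0,\infty)^2$. If $\lambda$ is a balancing law, then $\lambda$ is carried by $[0,\infty)$ and $c(A)\ge0$ almost surely.*

**Proof:** Consider $E[DT\,1(D>x)\mid A]$. For $x\ge0$ it is positive, since $D$ is unbounded above. For $x<0$ it equals $-E[DT\,1(D\le x)\mid A]$. So it is always nonnegative, and it vanishes only if $P(D\le x\mid A)=0$.

Apply (2.1) to the event $\{Z+c(A)>0\}=\{D>-\rho-\eta\}$. It follows that $\rho+W+c(A)T>0$ almost surely. This forces $\rho\ge0$ and $c(A)\ge0$. ∎

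## 3. Estimation of $\mu+\eta\sigma$ for the exponential distribution

**Theorem 3.1.** *For a doubly type-II censored exponential sample with $1\le a<b\le n$, the BAEE of $\mu+\eta\sigma$ is admissible under quadratic loss if and only if*

$$\kappa\le\eta\le\frac{b+1}{a}\,\kappa. \tag{3.1}$$

**Proof:** By (1.1), condition (3.1) is equivalent to $0\le c\le\kappa/a$. We have $E(DT\log T\mid A)=cm$, so $\eta$ is regular exactly when $c\ne0$.

If $c=0$, fix $\sigma$ and apply Lemma 1.2 with $D=W-\kappa$, $S=1$, $U=W$, $\Omega=(V,A)$ and $s=\mu/\sigma$. An estimator whose risk is nowhere larger than that of $\delta_0$ must then equal $\delta_0$ almost everywhere. So $\delta_0$ is admissible.

If $c<0$, there is no balancing law by Lemma 2.2. So $\delta_0$ is inadmissible by Theorem 2.1.

Let $c>0$. By Lemma 2.2 we need only consider laws $\lambda$ on $[0,\infty)$. For $x\ge0$,

$$E\big[T(1-x/T)_+^m\big]=me^{-x},\qquad E\big[T(T-m-1)(1-x/T)_+^m\big]=mxe^{-x}. \tag{3.2}$$

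Put $\xi=\rho+W$ and $h(s)=Ee^{-s\xi}$. Since $E(We^{-s\xi})=h(s)\sum_j(\gamma_j+s)^{-1}$, we obtain

$$E\big[DT(1-sZ)_+^m\big]=mE\big[(W-\kappa+cs\xi)e^{-s\xi}\big]=-ms\Big\{ch'(s)+h(s)\sum_{j=1}^a\frac1{\gamma_j(\gamma_j+s)}\Big\}.$$

The functions $(1-sz)_+^m$, $s>0$, determine a finite signed measure $\nu$ on $(0,\infty)$, as one sees by differentiating $\int(u-z)_+^m\nu(dz)$ repeatedly in $u$. Also, $A$ is independent of $(W,T)$. Hence $\lambda$ is balancing if and only if the expression in braces vanishes for all $s>0$. Since $h(0)=1$, this is equivalent to

$$h(s)=\prod_{j=1}^a\Big(1+\frac s{\gamma_j}\Big)^{-1/(c\gamma_j)},\quad\text{that is,}\quad Ee^{-s\rho}=\prod_{j=1}^a\Big(1+\frac s{\gamma_j}\Big)^{1-1/(c\gamma_j)}. \tag{3.3}$$

The last product is of exact order $s^{a-\kappa/c}$ as $s\to\infty$. If $c>\kappa/a$, it is unbounded, and no balancing law exists.

Suppose that $0<c\le\kappa/a$. By Frullani's integral, the product equals

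$$\exp\Big\{-\int_0^\infty(1-e^{-sx})\frac{k(x)}x\,dx\Big\},\qquad k(x)=\sum_{j=1}^a\Big(\frac1{c\gamma_j}-1\Big)e^{-\gamma_jx}.$$

Some coefficients of $k$ may be negative. However, $1/(c\gamma_j)-1$ and $e^{-\gamma_jx}-e^{-x/c}$ have the same sign. Therefore

$$k(x)\ge e^{-x/c}\sum_{j=1}^a\Big(\frac1{c\gamma_j}-1\Big)=e^{-x/c}\Big(\frac\kappa c-a\Big)\ge0 .$$

So the product is the Laplace transform of an infinitely divisible law on $[0,\infty)$, and this law is balancing. Theorem 2.1 completes the proof. ∎

Since $\delta_0$ has constant risk, the proof also shows that it is the unique minimax estimator under (3.1), up to null sets. When $c>0$, even the knowledge that lifetimes are positive does not allow an improvement.

**Corollary 3.2.** *If $\kappa<\eta\le(b+1)\kappa/a$, then $\delta_0$ remains admissible under the restriction $\mu\ge0$.*

**Proof:** With $\mu_0=0$, the derivation of (2.2) uses only parameters with $\mu\ge0$. By (3.3), $\xi$ is a sum of independent gamma variables, so it has a positive density on $(0,\infty)$. Thus (2.2) gives $\delta=\delta_0$ almost everywhere on $\{X_a>0\}$. ∎

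### 3.1. Improved estimators outside the interval

Suppose first that $\eta<\kappa$. Define

$$\psi(z)=\{M\operatorname{sgn}(z+c)-1/\epsilon\}(1+|z|)^{-\epsilon}. \tag{3.4}$$

Suppose next that $\eta>(b+1)\kappa/a$. Using principal powers on $\operatorname{Re}t>0$, put

$$\Pi(t)=\prod_{j=1}^a(1-it/\gamma_j)^{1/(c\gamma_j)},\qquad\chi(t)=t^\epsilon(1+t/M)^{-a-2}.$$

Extend these functions continuously to the imaginary axis, and define for $z\neq0$

$$\psi(z)=\int_0^{1/|z|}(1-s|z|)^m\operatorname{Re}\{(\Pi\chi)(is\operatorname{sgn}z)\}\,\frac{ds}s. \tag{3.5}$$

**Theorem 3.3.** *Suppose that (3.1) fails, and let $\psi$ be given by (3.4) or (3.5) as appropriate. Choose $M$ sufficiently large, then $\epsilon>0$ sufficiently small, and then $\tau>0$ sufficiently small. The estimator $\delta_0-\tau V\psi(X_a/V)$ has strictly smaller risk than $\delta_0$ at every $(\mu,\sigma)$.*

**Proof:** We verify (2.4) with $\Lambda=\mathbb R$.

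Let $c<0$. Then $\zeta=-1$, so (3.4) equals $\psi_\epsilon+M\operatorname{sgn}(z+c)(1+|z|)^{-\epsilon}$. By (2.3), the second term contributes at least $M\{k_0(\rho)-C\epsilon\}$ to $(1+|\rho|)^\epsilon K_\psi$, where

$$k_0(\rho)=2E[DT\,1(D>-\rho-\eta)].$$

The support of $D$ is $\mathbb R$, so the continuous function $k_0$ is positive by the proof of Lemma 2.2. Choose $M$ such that $Mk_0\ge M_0+d/2$ on $[-R_0,R_0]$. Then choose $\epsilon$ such that (2.5) holds and $MC\epsilon\le d/4$. This gives (2.4).

Now let $c>\kappa/a$ and $\epsilon\le1/2$. On $\operatorname{Re}t\ge0$ we have $|\Pi\chi(t)|\le C|t|^\epsilon(1+|t|)^{-2}$. This gives the first part of (2.4), and it permits rotation of either imaginary half-axis onto the positive real axis.

Fix $\rho$, and put $\xi=\rho+W$ and $\Phi(t)=Ee^{it\xi}$. Using (3.2) and rotating the contour, we get

$$K_\psi(\rho)=m\operatorname{Re}\int_0^\infty E\big[(W-\kappa-cit\xi)e^{it\xi}\big]\Pi(t)\chi(t)\,\frac{dt}t .$$

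The expectation equals $-ct(\Pi\Phi)'(t)/\Pi(t)$. Integration by parts therefore gives

$$K_\psi(\rho)=mc\operatorname{Re}\int_0^\infty e^{it\rho}\,\Xi(t)\chi'(t)\,dt,\qquad\Xi(t)=\prod_{j=1}^a(1-it/\gamma_j)^{1/(c\gamma_j)-1}.$$

Here $\Xi(0)=1$, and $\Xi(t)\to0$ as $t\to\infty$ because $\kappa/c<a$.

Put $u(t)=(1+t/M)^{-a-2}$, and fix $M$ so large that $\int_0^\infty|\Xi u'|\,dt<1/8$. Write

$$\Xi\chi'=\epsilon t^{\epsilon-1}e^{-t}+r(t),\qquad r(t)=t^\epsilon\Big\{\epsilon\,\frac{\Xi u-e^{-t}}t+\Xi u'\Big\}.$$

The first term contributes

$$\Gamma(1+\epsilon)\operatorname{Re}(1-i\rho)^{-\epsilon}\ge\tfrac12(1+|\rho|)^{-\epsilon}.$$

For small $\epsilon$ we have $\int|r|\le1/8$. Moreover, $r$ vanishes at $0$ and $\infty$, and its total variation is bounded uniformly in $\epsilon$. As in (2.6),

$$\Big|\int_0^\infty e^{it\rho}r(t)\,dt\Big|\le\min\Big\{\frac18,\frac C{1+|\rho|}\Big\}\le\frac14(1+|\rho|)^{-\epsilon}$$

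for small $\epsilon$. Hence $K_\psi(\rho)\ge(mc/4)(1+|\rho|)^{-\epsilon}$. ∎

## 4. Estimation of $\mu+\eta\sigma$ for other lifetime distributions

Let the lifetimes have density $\sigma^{-1}f((x-\mu)/\sigma)$, where $f$ is known and has distribution function $F$. We assume:

- **(F1)** $f$ vanishes on $(-\infty,0)$, and is positive and twice continuously differentiable on $(0,\infty)$.
- **(F2)** For some $\alpha\ge1$, $f(w)/w^{\alpha-1}$ has a finite positive limit as $w\downarrow0$.
- **(F3)** For some $\nu>0$, $|f^{(j)}(w)|\le Cw^{-j}e^{-\nu w}$ for $w>0$ and $j=0,1,2$.

These conditions cover the gamma and Weibull densities with shape at least one, and the half-normal, half-logistic and Gompertz densities.

**Theorem 4.1.** *Assume (F1)–(F3) and $b-a\ge2$. If $f$ is not an exponential density, then the BAEE of $\mu+\eta\sigma$ based on $X_a,\dots,X_b$ is inadmissible under quadratic loss for all but countably many $\eta$.*

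We first put the balancing equation in a convenient form. Let $m=b-a$, $V=X_b-X_a$ and $f_0=aF^{a-1}f$. Write

$$p(u)=\prod_{i=1}^mp_i(u_i),\qquad p_i=f\ \ (i<m),\qquad p_m=f(1-F)^{n-b}.$$

Identify $A$ with a point $y$ of the cone $\mathcal C=\{0<y_1<\dots<y_m\}$ having $y_m=1$. Given $A=y$, the density of $(W,T)$ is proportional to

$$t^{m-1}f_0(w)\,p(ty+w\mathbf 1),\qquad w,t>0 .$$

By dominated convergence, $\beta$ and $\beta_0$ are positive and continuous on the closure of this set of configurations. Since $f$ is bounded and has an exponential tail, (M) holds. Extend $\beta$, $\beta_0$ and $c$ to $\mathcal C$ as homogeneous functions of degree one. By (F3) they are continuously differentiable there.

For $\operatorname{Re}s>0$, $w\ge0$ and $y\in\mathcal C$, define

$$G(s,w;y)=\int_0^\infty\{w+tc(y)-\eta\}\,t^{m+s}p(ty+w\mathbf 1)\,dt .$$

For fixed $y$ and $j\le2$, (F3) gives $|\partial_w^jp(ty+w\mathbf 1)|\le Ct^{-j}e^{-\nu(ty_m+w)}$. Hence $G$ is analytic in $s$. Also, $G$ and its first two $w$-derivatives are bounded on $w\ge0$, locally uniformly in $s$.

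Suppose that $\lambda$ is a balancing law. By Lemma 2.2, it is carried by $[0,\infty)$ and $c\ge0$. Take $\rho\sim\lambda$ and $W_0\sim f_0$ independent, and put

$$\xi=\rho+W_0,\qquad s_0=\sup\{s:E\xi^{-s}<\infty\}\in[a\alpha,\infty].$$

Multiplying (2.1) by $Z^{-s}$ and conditioning on $A$ gives

$$E[\xi^{-s}G(s,W_0;y)]=0,\qquad0<s<s_0. \tag{4.1}$$

By continuity and homogeneity, this holds for every $y\in\mathcal C$.

We use Landau's theorem [16, Chapter II, Theorem 5b]: the Laplace transform of a positive measure is singular at the real point of its abscissa of convergence, when that abscissa is finite.

**Lemma 4.2.** *Let $s_0<\infty$ and $l\in\{0,1\}$. Let $H(s,w)$ and $H_l(s)$ be analytic in $\operatorname{Re}s>0$, with*

$$|H(s,w)-H_l(s)w^l|\le Cw^{l+1},\qquad w\ge0,$$

*locally uniformly in $s$. If $E[\xi^{-s}H(s,W_0)]=0$ for $0<s<s_0$, then $H_l(s_0+l)=0$.*

**Proof:** The abscissa of convergence of $E(\xi^{-s}W_0^l)$ is $s_0+l$. For $l=0$ this is the definition. For $l=1$, compare

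$$\int_0^1w^{a\alpha}(\rho+w)^{-s}dw\quad\text{and}\quad\int_0^1w^{a\alpha-1}(\rho+w)^{1-s}dw .$$

Splitting at $w=\rho$ shows that these integrals are within constant multiples of each other, uniformly for $0\le\rho\le1$. The claim then follows from (F2).

By hypothesis,

$$H_l(s)E(\xi^{-s}W_0^l)=-E\big[\xi^{-s}\{H(s,W_0)-H_l(s)W_0^l\}\big].$$

Since $W_0\le\xi$, the right side is analytic in $0<\operatorname{Re}s<s_0+l+1$. If $H_l(s_0+l)\ne0$, then $E(\xi^{-s}W_0^l)$ continues analytically across $s_0+l$. This contradicts Landau's theorem. ∎

**Proof of Theorem 4.1:** Suppose that the BAEE is admissible for uncountably many $\eta$. Discard the nonregular value and the value for which $c\equiv0$, if they exist. Each remaining $\eta$ has a balancing law, by Theorem 2.1. For each of them $c(y)>0$ for some $y$, and so $\eta>0$. We show that $f$ is exponential.

*Step 1: a second formula for the BAEE.* We first show that $s_0<\infty$. Fix $y$ with $c(y)>0$, and put $t_0=\eta/c(y)$. For $w\ge\eta$, clearly $G(s,w;y)>0$.

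For $0\le w\le\eta$, the integrand can be negative only when $t<t_0$, and that part contributes at least $-Ct_0^s$. The part $2t_0\le t\le3t_0$ contributes at least a positive multiple of $(2t_0)^s$, uniformly in $w$. So for large $s$ we have $G(s,w;y)>0$ for all $w$. By (4.1), $s_0<\infty$.

Lemma 4.2 with $l=0$ now gives $G(s_0,0;y)=0$ for every $y$. Put

$$I_s(y)=\int_0^\infty t^{m+s}p(ty)\,dt,\qquad r_s(y)=I_s(y)/I_{s+1}(y).$$

We have shown that

$$c(y)=\eta\,r_{s_0}(y),\qquad\text{equivalently}\qquad\frac{\beta(y)-r_{s_0}(y)}{\beta_0(y)}=\frac1\eta. \tag{4.2}$$

*Step 2: factorization.* By (4.2), distinct values of $\eta$ have distinct values of $s_0$. Thus $(\beta-r_s)/\beta_0$ is free of $y$ for uncountably many $s$. By analyticity, this holds for all $s>0$.

Since $p(ty)>0$ for all $t>0$, we have $r_s(y)\to0$ as $s\to\infty$. It follows that $\beta/\beta_0$ is constant and that $r_s/\beta$ is free of $y$.

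Let $\mathcal S=\{y\in\mathcal C:\beta(y)=1\}$. The densities $t^{m+1}p(ty)/I_1(y)$, $y\in\mathcal S$, have the same moments and exponentially bounded tails. So they coincide, and

$$p(ty)=g(y)p_*(t),\qquad y\in\mathcal S,\ t>0, \tag{4.3}$$

for some positive functions $g$ and $p_*$.

*Step 3: $f$ is a generalized gamma density.* This step is a version of the classical description of scale families with a one-dimensional sufficient statistic; see [4].

Put $\ell_i(u)=up_i'(u)/p_i(u)$ and $\ell_*(t)=tp_*'(t)/p_*(t)$. By (4.3), $\sum_i\ell_i(u_i)=\ell_*(\beta(u))$ on $\mathcal C$. Differentiation gives

$$\ell_i'(ty_i)=\ell_*'(t)\,\partial_i\beta(y),\qquad y\in\mathcal S,\ t>0. \tag{4.4}$$

No $\ell_i'$ vanishes identically, since $p_i$ has an exponential tail. Hence the functions $t\mapsto\ell_1'(ty_1)$, $y\in\mathcal S$, are nonzero multiples of one another.

Because $m\ge2$, the coordinate $y_1$ takes arbitrarily small values on the connected set $\mathcal S$, so its values fill an interval. Therefore $\ell_1'(vt)=k(v)\ell_1'(t)$ for all $t$ and all $v$ near $1$. By iteration this holds for all $v>0$. The function $k$ is continuous and multiplicative, so $k(v)=v^{q-1}$ for some real $q$.

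By (4.4), every $\ell_i'(u)$ is a multiple of $u^{q-1}$. Integrate twice. Conditions (F2) and (F3) leave only

$$p_i(u)\propto u^{\alpha-1}e^{-\omega_iu^q},\qquad q\ge1,\quad\omega_i>0. \tag{4.5}$$

By (4.3) and homogeneity, $\mathcal S$ is a level set of $\sum_i\omega_iy_i^q$ in $\mathcal C$.

*Step 4: $q=1$.* Fix one of the remaining values of $\eta$. By (4.2) and (4.3), $c$ is a positive constant on $\mathcal S$. Put

$$G_0(s)=\int_0^\infty(ct-\eta)t^{m+s}p_*(t)\,dt .$$

For $y\in\mathcal S$, (4.5) gives $G(s,w;y)/g(y)=G_0(s)+wG_1(s;y)+O(w^2)$, where

$$G_1(s;y)=\int_0^\infty t^{m+s}p_*(t)\,dt+(\alpha-1)G_0(s-1)\sum_i\frac1{y_i}-qG_0(s+q-1)\sum_i\omega_iy_i^{q-1}.$$

Apply Lemma 4.2 with $l=1$ to the difference of $G/g$ at two points of $\mathcal S$. It shows that $G_1(s_0+1;y)$ is constant on $\mathcal S$.

By Step 1, $G_0(s_0)=0$. Consequently

$$G_0(s_0+q)=\int_0^\infty(ct-\eta)\{t^q-(\eta/c)^q\}t^{m+s_0}p_*(t)\,dt>0 .$$

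So $\sum_i\omega_iy_i^{q-1}$ is constant on $\mathcal S$, and its gradient is parallel to that of $\sum_i\omega_iy_i^q$. If $q\ne1$, this forces $y_1=\dots=y_m$, which is impossible in $\mathcal C$. Hence $q=1$.

*Step 5: $\alpha=1$.* If $b<n$, then $(1-F)^{n-b}=p_m/p_1$ is an exponential function, and we are done.

Let $b=n$. Then all the $\omega_i$ equal some $\omega$, and $\sum_iy_i$ is constant on $\mathcal S$. The constant $\beta_0/\beta$ is the mean of $w$ under the density proportional to $t^mf_0(w)p(ty+w\mathbf 1)$. In the variables $w$ and $v=w/t$, this density is proportional to

$$w^{m\alpha+1}v^{-m\alpha-2}f_0(w)\exp\Big\{-m\omega w-\frac{\omega w}v\sum_iy_i\Big\}\prod_i(v+y_i)^{\alpha-1}.$$

The conditional mean of $w$ given $v$ is strictly increasing in $v$, and it is the same for all $y\in\mathcal S$.

Compare $y$ with $y'=(y+\bar y\mathbf 1)/2\in\mathcal S$, where $\bar y$ is the average of the $y_i$. By strict convexity,

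$$\sum_i(v+y_i)^{-1}>\sum_i(v+y_i')^{-1}.$$

If $\alpha>1$, the two laws of $v$ therefore have a strictly monotone likelihood ratio, and the two means of $w$ differ. This contradiction gives $\alpha=1$. ∎

**Remark 4.1.** The exceptional set need not be empty. For a complete gamma sample with shape $\alpha$, take $\eta=\alpha+1/n$. The standardized total $S$ is independent of the ratios of the standardized observations, and $E[(S/n-\eta)S]=0$. Hence the sample mean is the BAEE, and the point mass at zero is a balancing law. So the sample mean is admissible.

**Remark 4.2.** For a Weibull density with shape $q>1$, (4.3) and (4.5) hold automatically, with $\mathcal S=\{\sum_i\omega_iy_i^q=1\}$. Steps 1 and 4 then apply to each $\eta$ separately. Thus, when $b-a\ge2$, the BAEE is admissible for at most two values of $\eta$.

## 5. Estimation under order restrictions

Consider two independent doubly censored exponential samples with $a_i<b_i$, as in [1]. We attach the subscript $i=1,2$ to the notation of Example 1.1. Let $\delta_{0i}$ be the unrestricted BAEE of $\mu_i+\eta\sigma_i$.

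**Theorem 5.1.** *Under quadratic loss the following hold.*

*(i) Under the restriction $\sigma_1\le\sigma_2$, the estimator $\delta_{0i}$ is admissible if and only if $\eta=\kappa_i$.*

*(ii) Under the restriction $\mu_1\le\mu_2$ alone, and for $\eta\ne\kappa_2$, the estimator $\delta_{02}$ is admissible if and only if $\kappa_2<\eta\le(b_2+1)\kappa_2/a_2$.*

*(iii) Under the restriction $\mu_1\le\mu_2$ alone, and for $\eta\ne\kappa_1$, the estimator $\delta_{01}$ is admissible if and only if $a_1=1$ and $\eta=(b_1+1)/n_1$.*

**Proof:** (i) If $\hat\sigma_i$ depends only on $(V_1,V_2)$, the risk of $X_{a_i}+(\eta-\kappa_i)\hat\sigma_i$ is

$$\operatorname{Var}(W_i)+(\eta-\kappa_i)^2E(\hat\sigma_i/\sigma_i-1)^2 .$$

By [1, Theorems 2.1 and 3.1], see also [11], $V_i/(m_i+1)$ is dominated by

$$\hat\sigma_1=\min\Big\{\frac{V_1}{m_1+1},\frac{V_1+V_2}{m_1+m_2+1}\Big\},\qquad\hat\sigma_2=\max\Big\{\frac{V_2}{m_2+1},\frac{V_1+V_2}{m_1+m_2+1}\Big\},$$

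respectively. This proves inadmissibility for $\eta\ne\kappa_i$. For $\eta=\kappa_i$, fix all parameters except $\mu_i$. Then argue as in the case $c=0$ of Theorem 3.1, with the other sample included in $\Omega$.

(ii) Outside the interval, Theorem 3.3 applies. Inside it, fix $\sigma_1$ and take $\mu_1=\mu_0$ and $\mu_2=\mu_0+\sigma_2\rho$, where $\rho\ge0$ has the law (3.3). Include the first sample in $\Omega$. As in Corollary 3.2, an estimator with nowhere larger risk equals $\delta_{02}$ almost everywhere on $\{X_{a_1}>\mu_0,\ X_{a_2}>\mu_0\}$. Now let $\mu_0\to-\infty$.

(iii) By Lemma 2.2, a balancing law carried by $(-\infty,0]$ must be the point mass at zero. By (3.3), this law is balancing exactly when $c\gamma_j=1$ for all $j\le a_1$. That means $a_1=1$ and $\eta=(b_1+1)/n_1$. In this case admissibility follows as in (ii), with $\mu_1=\mu_2=\mu_0$ and $\sigma_2$ fixed.

Otherwise, take $\psi$ from Theorem 2.1(ii) with $\Lambda=(-\infty,0]$, and use the estimator

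$$\delta_{01}-V_1\psi\big((X_{a_1}-X_{a_2})/V_1,A_1\big).$$

Since $\mu_1\le X_{a_2}$, its conditional risk given the second sample is strictly smaller than the risk of $\delta_{01}$. ∎

## 6. Special sampling schemes

Throughout this section the lifetimes are exponential.

### 6.1. Complete samples and type-II censoring

For $a=1$, the interval (3.1) is $1/n\le\eta\le(b+1)/n$. With $b=n$ this recovers the results of [9, 10]. Taking $\eta=1$ shows that the BAEE of the mean life is admissible exactly when at most one unit is right censored.

### 6.2. Progressive censoring and record values

The proofs in Section 3 use only the distributional structure of Example 1.1, and they allow arbitrary positive $\gamma_j$. So Theorem 3.1 holds when failures $a,\dots,b$ of a progressively type-II censored test are observed. Here $\gamma_j$ is the number of units on test just before the $j$-th failure, and $\kappa=\sum_{j\le a}1/\gamma_j$.

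For upper records numbered $a,\dots,b$, all the $\gamma_j$ equal one. The BAEE is then admissible if and only if $a\le\eta\le b+1$.

### 6.3. Multiply type-II censoring

When at least three failures are observed, one missing interior failure time reduces the interval to a point.

**Theorem 6.1.** *Suppose that the observed ranks are $a=i_0<\dots<i_k=b$, with $k\ge2$, and that $g_j=i_j-i_{j-1}-1$ is positive for some $j$. Then the BAEE of $\mu+\eta\sigma$ is admissible under quadratic loss if and only if $\eta=\kappa$.*

**Proof:** Take $V=X_b-X_a$. Then $W$ is independent of $(T,A)$, so $c=(\eta-\kappa)\beta$. Given the normalized spacings $d_1,\dots,d_k$, the density of $T$ is proportional to

$$t^{k-1}\exp\Big\{-t\sum_j(n-i_j+1)d_j\Big\}\prod_j\Big(\frac{1-e^{-td_j}}{d_j}\Big)^{g_j}. \tag{6.1}$$

This expression extends continuously to the closed simplex. So $\beta$ is bounded and (M) holds.

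For $\eta=\kappa$, argue as in Theorem 3.1. Every other $\eta$ is regular. Suppose that such an $\eta$ has a balancing law, and put $\xi=\rho+W$, which is positive by Lemma 2.2. Testing (2.1) with $Z^{-s}$, $0<s<1$, gives

$$E[\xi^{-s}(W-\eta)]\,E(T^{1+s}\mid A)+(\eta-\kappa)E(\xi^{-s})\,\beta(A)E(T^{2+s}\mid A)=0 .$$

So the ratio of the conditional moments of $\beta(A)T$ of orders $2+s$ and $1+s$ is free of $A$. By analyticity, this holds for all $s\ge0$. Since the tails are exponential, the conditional law of $\beta(A)T$ is free of $A$.

That law has the form (6.1) with the $d_j$ rescaled. Its behaviour as $t\to\infty$ determines

$$\frac{\min\{d_j:g_j>0\}}{\sum_j(n-i_j+1)d_j}.$$

This ratio is not constant when $k\ge2$. So no balancing law exists, and Theorem 2.1 applies. ∎

## 7. Numerical illustration

The exponential quantile of level $p$ corresponds to $\eta=-\log(1-p)$. The table evaluates (3.1) for $n=30$ and five of the censoring patterns used for the jute fibre data in [1]. No order restriction is imposed.

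| $(a,b)$ | Admissible $\eta$ | Admissible levels $p$ | BAEE of the mean life |
|---|---|---|---|
| (1, 30) | [0.033, 1.033] | [0.033, 0.644] | admissible |
| (1, 27) | [0.033, 0.933] | [0.033, 0.607] | inadmissible |
| (2, 27) | [0.068, 0.949] | [0.066, 0.613] | inadmissible |
| (3, 28) | [0.104, 1.001] | [0.098, 0.632] | admissible |
| (4, 30) | [0.141, 1.089] | [0.131, 0.664] | admissible |

## 8. Conclusions

Under quadratic loss, the BAEE of $\mu+\eta\sigma$ from a doubly type-II censored exponential sample can be improved exactly when $\eta$ lies outside $[\kappa,(b+1)\kappa/a]$. An ordering of the scale parameters of two populations reduces this interval to its left endpoint. When at least three failures are observed, so does a gap in the observed ranks. Under (F1)–(F3), again with at least three observed failures, no other lifetime distribution has an interval of admissibility. We have not determined the countable exceptional set of Theorem 4.1 in general, and we have not treated other loss functions.
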